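\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\title{Minibatch SGD for Variational Inference:\\ A Short Proof via Symmetry and the Descent Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Black-Box Variational Inference (BBVI), the Evidence Lower Bound (ELBO) is optimized with stochastic gradients of unbounded variance. For elliptic location-scale families, Labarri\`ere, Molinari, Villa and Rosasco recently showed that a solution exists and that preconditioned minibatch projected SGD reaches accuracy $\mathcal O(1/\sqrt E)$ with $E$ gradient evaluations. Their argument relies on Lata\l a's moment comparison theorem and on several earlier theorems about the ELBO and its gradient estimates. We give a short proof that uses none of them. It consists of one second-moment identity, the descent lemma and one telescoping sum, and it treats all choices of the block preconditioner together. One coefficient in the second of the two original bounds is too small as printed. We give a counterexample and prove that bound with the asymptotically optimal coefficient. All other constants are matched or improved.
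\end{abstract}

\section{Introduction}

Variational Inference replaces a posterior density proportional to $e^{-f}$ on $\R^d$ by the member of a tractable family $(p_\theta)$ that minimizes the negative ELBO,
\[
\E_{x\sim p_\theta}\left[f(x)+\log p_\theta(x)\right].
\]
Black-box methods \cite{ranganath} do so by Stochastic Gradient Descent (SGD), using only evaluations of $\nabla f$ at sampled points. The variance of the resulting estimates can grow quadratically in $\theta$, as in the noise model of Blum and Gladyshev \cite{blum,gladyshev}. Domke, Garrigos and Gower \cite{dgg} proved convergence under such noise for Gaussian families. Labarri\`ere, Molinari, Villa and Rosasco \cite{lmvr} then covered elliptic families, minibatches and preconditioning, without assuming that a solution exists.

This paper gives a simpler proof of their main result, \cite[Theorem~4]{lmvr}. It contributes the following.
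\begin{itemize}[leftmargin=*]
\item We replace each specialized result behind that theorem by a few lines of direct argument, as summarized in Table~\ref{tab}. The weighted telescoping sum of \cite{dgg,lmvr} is kept, since its weights are part of the statement.
\item We prove a single bound for all block preconditioners, without log-concavity of the base density. The two regimes of \cite[Theorem~4]{lmvr} follow by substitution. Log-concavity, through Pr\'ekopa's classical theorem on marginals, serves only to express a fourth moment in their notation.
\item We show that the second bound of \cite[Theorem~4]{lmvr} is false as printed. It displays a coefficient $2(d-1+\kappa)$, where $\kappa$ is the kurtosis, whereas the computation in \cite{lmvr} leads to $4(d-1+\kappa)$. We obtain $2c_K(d-1+\kappa)$, with $c_K\le2$ and $c_K\to e/(e-1)$, and show that this limit cannot be lowered.
\end{itemize}
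Appendix~\ref{app:related} discusses earlier work and the origin of the ideas that we reuse.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.31\linewidth}}
\toprule
Step & In \cite{lmvr} & Here\\
\midrule
Existence & Two cases, one using Lata\l a's theorem \cite{latala} & Homogeneity and compactness\\[3pt]
Localization & \cite[Theorem~7]{domke20}, proved through Bessel's inequality and a reduction to diagonal matrices & Descent lemma at a reflected point\\[3pt]
Gradient term & \cite[Theorem~11]{domke20}, and an inequality that needs further proof (Remark~\ref{rem:G}) & Descent lemma at a shifted point\\[3pt]
Noise & \cite[Theorem~3]{domke19} and \cite[Theorem~3]{dgg}, then one computation per preconditioner & One use of identity \eqref{eq:moment}\\[3pt]
Summation & Separate finite-time and asymptotic theorems, the latter using Robbins--Siegmund & One sum for both\\
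\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

Section~\ref{sec:background} describes the problem and the three facts about it that we need. Section~\ref{sec:bbvi} states the guarantees for BBVI (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Section~\ref{sec:general} isolates the summation step, which applies to other objectives as well, and Section~\ref{sec:conclusion} concludes. The proofs leading to the main result are in Appendix~\ref{app:proofs}, and the counterexample is in Appendix~\ref{app:sharp}.

\paragraph{Notation} We write $\cS^d$ for the symmetric $d\times d$ matrices, $\cS^d_{++}$ for the positive definite ones, $|\Sigma|$ for the determinant, and $\sym A=(A+A^T)/2$. Parameters $\theta=(\mu,\Sigma)$ lie in the Euclidean space $\cX=\R^d\times\cS^d$, with $\|\theta\|^2=\|\mu\|^2+\|\Sigma\|_F^2$, and gradients in $\theta$ are taken in $\cX$. We set $\|\theta\|_\Lambda^2=\langle\theta,\Lambda\theta\rangle$, and $\mathcal P_\Theta$ is the Euclidean projection onto $\Theta$. For differentiable $\phi$, let
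\[
D_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle .
\]
A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. In that case $|D_f(x',x)|\le\frac L2\|x'-x\|^2$, which is the descent lemma.

\section{Background on the Variational Problem}\label{sec:background}

\subsection{Elliptic families}

Throughout, $z$ has a radial density $p$ on $\R^d$ that is \textbf{standardized}, meaning that $\E[z_i^2]=1$. The variational family consists of the laws of $x_\theta=\mu+\Sigma z$ with $\Sigma\in\cS^d_{++}$. Up to a constant, the negative ELBO is
\begin{equation}\label{eq:P}\tag{P}
\cL=\cF+\cH,\qquad \cF(\theta)=\E f(x_\theta),\qquad \cH(\theta)=-\log|\Sigma|,
\end{equation}
to be minimized over $\R^d\times\cS^d_{++}$. We define $x_\theta$ and $\cF(\theta)$ by the same formulas for every $\theta\in\cX$.

Let $w=w(\|z\|)\ge0$ be a weight with $\E[w(1+\|z\|^2)]<\infty$. Rotational invariance gives $\E[wz]=0$ and $\E[wzz^T]=\frac1d\E[w\|z\|^2]I_d$. Expanding the square, we get
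\begin{equation}\label{eq:moment}
\E\left[w\|x_\theta\|^2\right]=\E[w]\,\|\mu\|^2+\tfrac1d\E\left[w\|z\|^2\right]\|\Sigma\|_F^2,
\qquad\text{in particular}\qquad \E\|x_\theta\|^2=\|\theta\|^2 .
\end{equation}
The two fourth moments that appear below are
\[
m=\tfrac1d\E\|z\|^4\ge d\qquad\text{and}\qquad \kappa=\E[z_1^4]\ge1 .
\]

\subsection{Properties of the objective}

Consider the closed convex set
\[
\Theta_L=\{(\mu,\Sigma)\in\cX:\ \Sigma\succeq L^{-1/2}I_d\}.
\]
If $f$ is $L$-smooth, both parts of $\cL$ obey the same quadratic bound:
\begin{equation}\label{eq:descent}
D_\phi(\theta',\theta)\le\frac L2\|\theta'-\theta\|^2
\qquad\text{for $\phi=\cF$ on $\cX$, and for $\phi=\cH$ on $\Theta_L$.}
\end{equation}
For $\cF$, take the expectation of the descent lemma at $(x_{\theta'},x_\theta)$ and use $\E\|x_{\theta'}-x_\theta\|^2=\|\theta'-\theta\|^2$. This also shows that $\cF$ is finite and differentiable, with
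\[
\nabla\cF(\theta)=\E\left(\nabla f(x_\theta),\ \sym(\nabla f(x_\theta)z^T)\right),
\]
and that $D_\cF\ge0$ when $f$ is convex. For $\cH$, we have $\nabla\cH(\theta)=(0,-\Sigma^{-1})$, and the second derivative in a direction $U\in\cS^d$ is $\|\Sigma^{-1/2}U\Sigma^{-1/2}\|_F^2$. On $\Theta_L$ this lies in $[0,L\|U\|_F^2]$, which gives \eqref{eq:descent} and $D_\cH\ge0$.

As in \cite{lmvr}, we say that $f$ has \textbf{$r$-growth}, for $r>0$, if $f\ge c_1\|\cdot\|^r-c_2$ for some $c_1>0$ and $c_2\in\R$.

\begin{theorem}\label{thm:existence}
If $f$ is continuous and has $r$-growth for some $r>0$, then $\cL$ has a minimizer on $\R^d\times\cS^d_{++}$. If $f$ is also $L$-smooth, every minimizer $\theta^*$ satisfies $\nabla\cL(\theta^*)=0$ and $\theta^*\in\Theta_L$.
\end{theorem}

The proof is in Appendix~\ref{proof:existence}. This statement contains \cite[Theorem~1 and Corollary~1]{lmvr}, where $p$ must be log-concave when $r<2$.

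For the rest of this section and in Section~\ref{sec:bbvi}, $f$ is convex and $L$-smooth with $r$-growth. We fix any minimizer $\theta^*=(\mu^*,\Sigma^*)$ of $\cL$ and any minimizer $\tilde\mu$ of $f$, and set
\[
R=\|\mu^*-\tilde\mu\|^2+\|\Sigma^*\|_F^2 .
\]

\begin{proposition}\label{prop:gradient}
For every $\theta\in\Theta_L$, we have $D_\cL(\theta^*,\theta)\ge\frac1{4L}\|\nabla\cL(\theta)\|^2$.
\end{proposition}

This is a second consequence of \eqref{eq:descent}; see Appendix~\ref{proof:gradient}.

\subsection{Noise of the gradient estimate}

The reparameterization estimate of $\nabla\cL(\theta)$ is
\begin{equation}\label{eq:g}
g(\theta)=\left(\nabla f(x_\theta),\ \sym(\nabla f(x_\theta)z^T)-\Sigma^{-1}\right),
\end{equation}
and it is unbiased by the formulas above. Let $\Lambda(\mu,\Sigma)=(\lambda_\mu\mu,\lambda_\Sigma\Sigma)$ with $\lambda_\mu,\lambda_\Sigma\in(0,1]$. The effect of this preconditioner on the noise is measured by
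\[
\nu=\lambda_\mu+\lambda_\Sigma m .
\]

\begin{proposition}\label{prop:noise}
If $m<\infty$, then for every $\theta\in\Theta_L$,
\[
\E\|g(\theta)-\nabla\cL(\theta)\|_\Lambda^2\le2\nu L^2\left(\|\theta-\theta^*\|_{\Lambda^{-1}}^2+R\right).
\]
\end{proposition}

The proof, in Appendix~\ref{proof:noise}, applies \eqref{eq:moment} with the weight $w=\lambda_\mu+\lambda_\Sigma\|z\|^2$.

\section{Convergence Guarantees for BBVI}\label{sec:bbvi}

Starting from $\theta^0\in\Theta$, minibatch projected SGD is the iteration
\begin{equation}\label{eq:alg}\tag{MPSGD}
\theta^{k+1}=\mathcal P_\Theta\left(\theta^k-\gamma_k\Lambda g^{N_k}(\theta^k)\right),
\end{equation}
where $g^{N}$ is the average of $N$ fresh independent copies of $g$. In this section $\Theta=\Theta_L$ and $g$ is given by \eqref{eq:g}. The estimate in \cite{lmvr} is written without $\sym$. The iterates are the same, because $A$ and $\sym A$ have the same projection onto any closed convex subset of $\cS^d$.

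For a horizon $K\ge1$, we use the average of \cite{lmvr} and a constant attached to it:
\[
\tau=\frac K{K+1},\qquad
\bar\theta^K=\frac{\sum_{k=0}^{K-1}\tau^{k+1}\theta^k}{\sum_{k=0}^{K-1}\tau^{k+1}},\qquad
c_K=\frac1{1-\tau^K}.
\]
Since $(1+1/K)^K$ is at least $2$ and tends to $e$, we have $c_K\le2$ and $c_K\to e/(e-1)$.

\begin{theorem}\label{thm:main}
Let $f$ be convex and $L$-smooth with $r$-growth. Let $p$ be radial and standardized, with $m<\infty$.
\begin{enumerate}[leftmargin=*]
\item If $\gamma_k=\frac1{2L}$ and $N_k=N\ge\nu K/2$, then
\[
\E\,\cL(\bar\theta^K)-\cL(\theta^*)\le\frac LK\left(c_K\|\theta^0-\theta^*\|_{\Lambda^{-1}}^2+R\right).
\]
\item If $0<\gamma_k\le\frac1{2L}$ and $S=\sum_k\gamma_k^2/N_k<\infty$, then
\[
\E\sum_{k=0}^\infty\gamma_k\left(\cL(\theta^k)-\cL(\theta^*)\right)\le\frac{e^{2\nu L^2S}}2\left(\|\theta^0-\theta^*\|_{\Lambda^{-1}}^2+R\right).
\]
\end{enumerate}
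\end{theorem}

The first item specializes to the two regimes of \cite[Theorem~4]{lmvr}. As there, $E=NK$ is the budget of gradient evaluations, and $N$ and $K$ are understood to be integers.

\begin{corollary}\label{cor:main}
Let $f$ be convex and $L$-smooth with $r$-growth. Let $p$ be radial, standardized and log-concave, and take $\gamma_k=\frac1{2L}$ and $N_k=N$.
\begin{enumerate}[leftmargin=*]
\item For $\lambda_\mu=\lambda_\Sigma=1$, $N=\sqrt{(d+\kappa)E}$ and $K=\sqrt{E/(d+\kappa)}$,
\[
\E\,\cL(\bar\theta^K)-\cL(\theta^*)\le\frac{L\sqrt{d+\kappa}}{\sqrt E}\left(c_K\|\mu^0-\mu^*\|^2+c_K\|\Sigma^0-\Sigma^*\|_F^2+R\right).
\]
\item For $\lambda_\mu=1$, $\lambda_\Sigma=\frac1{2(d-1+\kappa)}$ and $N=K=\sqrt E$,
\[
\E\,\cL(\bar\theta^K)-\cL(\theta^*)\le\frac L{\sqrt E}\left(c_K\|\mu^0-\mu^*\|^2+2c_K(d-1+\kappa)\|\Sigma^0-\Sigma^*\|_F^2+R\right).
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{proof:main}. Compared with \cite[Theorem~4]{lmvr}, three coefficients equal to $2$ become $c_K\le2$, and the additive terms $\frac1{2L}$ and $\frac1{4L}$ disappear. The remaining difference is the coefficient of $\|\Sigma^0-\Sigma^*\|_F^2$ in the second item, which is printed there as $2(d-1+\kappa)=1/\lambda_\Sigma$. The next result, proved in Appendix~\ref{app:sharp}, shows that this value is not attainable.

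\begin{proposition}\label{prop:sharp}
Let $f(x)=\sqrt{1+\|x\|^2}$, $L=1$ and $\gamma_k=\frac12$. Fix any $d$, $p$ and $\Lambda$, and allow any batch sizes. There are horizons $K\to\infty$ and initial points $(0,\Sigma^0)\in\Theta_L$, depending on $K$, such that
\[
B_K:=\frac{\|\Sigma^0-\Sigma^*\|_F^2}{\lambda_\Sigma K}\to\infty
\qquad\text{and}\qquad
\E\,\cL(\bar\theta^K)-\cL(\theta^*)\ge\left(\frac e{e-1}-o(1)\right)B_K .
\]
\end{proposition}

On this example, the printed second bound of \cite[Theorem~4]{lmvr} equals $B_K+\mathcal O(1/K)$, so it fails for large $K$. The bound of Corollary~\ref{cor:main} equals $c_KB_K+\mathcal O(1/K)$, so it is asymptotically exact.

\begin{remark}[Dynamic batching]
The second item of Theorem~\ref{thm:main} gives the asymptotic guarantees of \cite[Section~3]{lmvr}. A nonnegative series with finite expectation converges almost surely, so $\min_{k<K}\cL(\theta^k)-\cL(\theta^*)=\mathcal O(1/\sum_{k<K}\gamma_k)$ almost surely. By convexity, the same rate holds in expectation for any average whose weights are within constant factors of $\gamma_k$.
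\end{remark}

\begin{remark}[Fourth moments]
The quantity $d-1+\kappa$ is the value of $m$ for independent coordinates. For a radial density, $m=\kappa+(d-1)\kappa/3$ (Appendix~\ref{proof:main}), which is larger when $d\ge2$ and $\kappa>3$. The example $f=\frac12\|\cdot\|^2$, $\theta=(0,I_d)$ shows that \cite[Theorem~2]{lmvr} needs $m$ in that case. When $\kappa\le3$, as for Gaussian families, Theorem~\ref{thm:main} allows the doubled value $\lambda_\Sigma=1/(d-1+\kappa)$ with $N=K$. With this choice the printed right-hand side of the second bound does hold.
\end{remark}

\section{Minibatch Projected SGD for General Objectives}\label{sec:general}

Let $\Theta$ be a product of closed convex sets in Euclidean spaces, and let $\Lambda$ act on each factor as a scalar in $(0,1]$. Let $F$ be convex and differentiable on $\Theta$, with a minimizer $\theta^*$, and let $g$ be an unbiased estimate of $\nabla F$. Propositions~\ref{prop:gradient} and~\ref{prop:noise} are instances of the following two conditions, required for all $\theta\in\Theta$, with constants $\beta,a>0$ and $R\ge0$:
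\begin{gather}
F(\theta)-F(\theta^*)\le\langle\nabla F(\theta),\theta-\theta^*\rangle-\tfrac1{2\beta}\|\nabla F(\theta)\|^2,\label{eq:G}\tag{G}\\
\E\|g(\theta)-\nabla F(\theta)\|_\Lambda^2\le a\left(\|\theta-\theta^*\|_{\Lambda^{-1}}^2+R\right).\label{eq:V}\tag{V}
\end{gather}

\begin{theorem}\label{thm:sum}
Assume \eqref{eq:G} and \eqref{eq:V}. Let $0<\gamma_k\le1/\beta$, choose $\varepsilon_k\ge a\gamma_k^2/N_k$, and set $\alpha_k=\prod_{i<k}(1+\varepsilon_i)^{-1}$. For every $K\ge1$, the iterates of \eqref{eq:alg} satisfy
\begin{equation}\label{eq:sum}
2\sum_{k=0}^{K-1}\gamma_k\alpha_{k+1}\,\E\left[F(\theta^k)-F(\theta^*)\right]\le\|\theta^0-\theta^*\|_{\Lambda^{-1}}^2+(1-\alpha_K)R .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{proof:sum}. Under \eqref{eq:G}, this inequality also yields the two general theorems of \cite{lmvr}. Their noise condition, with parameters $(a,b)$, implies \eqref{eq:V} with $R=b/a$. Take $\varepsilon_k=a\gamma_k^2/N_k$ and apply Jensen's inequality. For constant $\varepsilon_k=\varepsilon$, the relations $\sum_{k<K}\alpha_{k+1}=(1-\alpha_K)/\varepsilon$ and $(1-\alpha_K)^{-1}\le1+(K\varepsilon)^{-1}$ give \cite[Theorem~6]{lmvr}. The bound $\alpha_k\ge\exp(-\sum_{i<k}\varepsilon_i)$ gives both claims of \cite[Theorem~7]{lmvr}.

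\begin{remark}\label{rem:G}
The proofs in \cite{lmvr} also use \eqref{eq:G}, and attribute it to convexity and smoothness. It is standard when $F$ is convex and $\beta$-smooth on the whole space and $\nabla F(\theta^*)=0$ \cite[Theorem~2.1.5]{nesterov}. It can fail when these properties hold only on a convex subset \cite{drori}, which is why we prove Proposition~\ref{prop:gradient}. Nor is it enough that $\theta^*$ minimizes $F$ over $\Theta$. For $F(\theta)=\theta$ on $[0,\infty)$, with $g\equiv1$, $L=\gamma=a=b=\theta^0=K=1$ and $N=4$, the conclusion of \cite[Theorem~6]{lmvr} would read $1\le\frac34$.
\end{remark}

\section{Conclusion and Limitations}\label{sec:conclusion}

For convex smooth $f$, the identity \eqref{eq:moment} and the descent lemma supply everything needed to analyze preconditioned minibatch projected SGD in BBVI. The batch size, the horizon and the preconditioner are linked by the single condition $2N\ge(\lambda_\mu+\lambda_\Sigma m)K$.

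We have not revisited the nonconvex analysis in the appendix of \cite{lmvr}, and the algorithm still requires knowledge of $L$. Proposition~\ref{prop:sharp} concerns the particular average $\bar\theta^K$. It leaves open whether other averages have better constants, and it says nothing about the coefficient of $R$.

\appendix

\section{Related works}\label{app:related}

\paragraph{Structure of the ELBO.}
Convexity of $\cF$ appears in \cite{titsias}. The isometry $\E\|x_\theta\|^2=\|\theta\|^2$, the smoothness of $\cF$ and $\cH$, and the inclusion $\theta^*\in\Theta_L$ are due to Domke \cite{domke20}, as is the idea of deriving this inclusion from symmetry. Our reflection argument is a shortened form of that idea. Proposition~\ref{prop:noise} adapts the computation of \cite{domke19} to radial densities and to the metric $\Lambda$. Coercivity for Gaussian families with a Gaussian prior is shown in \cite{sun}, and the closest existence result is \cite[Theorem~1]{lmvr}.

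\paragraph{SGD with quadratically growing noise.}
Convergence rates for BBVI were obtained in \cite{dgg,kim}. Theorem~\ref{thm:sum} is the weighted telescoping argument of \cite{dgg,lmvr}, written for the variance instead of the second moment, with $R$ absorbed into the potential. Two later papers are close to ours. The work \cite{es} transfers the framework to evolution strategies and gives general results for projected SGD, taking existence and smoothness from \cite{lmvr,domke20}. It already notes that the entropy gradient does not affect the variance and that the projection symmetrizes the estimate. The work \cite{vaf} proves last-iterate rates. Its application to BBVI concerns Gaussian families, assumes that a solution exists, and uses the estimates of \cite{dgg}.

\paragraph{Classical tools.}
The shifted point in Appendix~\ref{proof:gradient} is the one used to prove \cite[Theorem~2.1.5]{nesterov}. Drori \cite[Theorem~3.1]{drori} applied that proof on a subset, for pairs of points close enough that the shifted point stays inside. What we add is that, for $\cH$ on $\Theta_L$, it always stays inside. The inequality $\kappa\le6$ is classical \cite{kpb}, and the tail argument that we include for it is standard in reliability theory.

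\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:existence}}\label{proof:existence}

\paragraph{Existence.} We may assume that $\cL\not\equiv+\infty$, and that $r\le2$ after enlarging $c_2$. The function $\theta\mapsto\E\|x_\theta\|^r$ is $r$-homogeneous on $\cX$, continuous by dominated convergence, and positive on the unit sphere by \eqref{eq:moment}. If $c>0$ is its minimum on that sphere, then
\[
\cL(\theta)\ge c_1c\,\|\theta\|^r-c_2-\log|\Sigma| .
\]
Since $|\Sigma|\le\|\theta\|^d$, a minimizing sequence is bounded, and its determinants stay away from $0$. A subsequence therefore converges in $\R^d\times\cS^d_{++}$. Its limit is a minimizer by Fatou's lemma, because $f$ is continuous and bounded below.

\paragraph{Localization.} Let $f$ be $L$-smooth. The domain of $\cL$ is open in $\cX$, so $\nabla\cL(\theta^*)=0$, that is, $\nabla\cF(\theta^*)=(0,(\Sigma^*)^{-1})$. Let $\Sigma^*u=su$ with $\|u\|=1$, and consider the reflected point
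\[
\theta'=\left(\mu^*,\Sigma^*(I_d-2uu^T)\right)=\theta^*-(0,2s\,uu^T)\in\cX .
\]
Reflections preserve the law of $z$, so $\cF(\theta')=\cF(\theta^*)$. Thus \eqref{eq:descent} reads $2=D_\cF(\theta',\theta^*)\le2Ls^2$, and $s\ge L^{-1/2}$.\qed

\subsection{Proof of Proposition \ref{prop:gradient}}\label{proof:gradient}

For $\phi\in\{\cF,\cH\}$, set $v_\phi=\nabla\phi(\theta)-\nabla\phi(\theta^*)$ and $\eta=\theta^*+v_\phi/L$. When $\phi=\cH$, the point $\eta$ belongs to $\Theta_L$. Indeed, $s+\frac1{Ls}\ge\frac2{\sqrt L}$ for all $s>0$, so the matrix block of $\eta$ satisfies
\[
\left(\Sigma^*+\tfrac1L(\Sigma^*)^{-1}\right)-\tfrac1L\Sigma^{-1}\succeq\tfrac2{\sqrt L}I_d-\tfrac1{\sqrt L}I_d .
\]
In both cases we may therefore apply \eqref{eq:descent} to $(\eta,\theta^*)$. Together with convexity, this gives
\[
0\le D_\phi(\eta,\theta)=D_\phi(\theta^*,\theta)+D_\phi(\eta,\theta^*)-\langle v_\phi,\eta-\theta^*\rangle\le D_\phi(\theta^*,\theta)-\frac{\|v_\phi\|^2}{2L}.
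\]
Add the two inequalities and use $\|v_\cF\|^2+\|v_\cH\|^2\ge\frac12\|v_\cF+v_\cH\|^2=\frac12\|\nabla\cL(\theta)\|^2$.\qed

\subsection{Proof of Proposition \ref{prop:noise}}\label{proof:noise}

The term $\Sigma^{-1}$ in \eqref{eq:g} is deterministic, so the variance of $g$ is at most the second moment of the rest. Let $w=\lambda_\mu+\lambda_\Sigma\|z\|^2$, for which $\E[w]\le\frac1d\E[w\|z\|^2]=\nu$. Using $\|\sym(vz^T)\|_F\le\|v\|\|z\|$, then $\nabla f(\tilde\mu)=0$, and then \eqref{eq:moment}, we obtain
\[
\E\|g(\theta)-\nabla\cL(\theta)\|_\Lambda^2\le\E\left[w\|\nabla f(x_\theta)\|^2\right]\le L^2\,\E\left[w\|x_\theta-\tilde\mu\|^2\right]\le\nu L^2\|\theta-(\tilde\mu,0)\|^2 .
\]
Finally, $\|\theta-(\tilde\mu,0)\|^2\le2\|\theta-\theta^*\|^2+2R$ and $\|\cdot\|\le\|\cdot\|_{\Lambda^{-1}}$.\qed

\subsection{Proof of Theorem \ref{thm:sum}}\label{proof:sum}

Let $V_k=\|\theta^k-\theta^*\|_{\Lambda^{-1}}^2+R$. The projection fixes $\theta^*$ and acts factor by factor, so it is nonexpansive for $\|\cdot\|_{\Lambda^{-1}}$. Averaging $N_k$ independent estimates divides the variance by $N_k$. Expanding the square and using \eqref{eq:V}, we get
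\begin{align*}
\E[V_{k+1}\mid\theta^k]&\le V_k-2\gamma_k\langle\nabla F(\theta^k),\theta^k-\theta^*\rangle+\gamma_k^2\|\nabla F(\theta^k)\|_\Lambda^2+\frac{a\gamma_k^2}{N_k}V_k\\
&\le(1+\varepsilon_k)V_k-2\gamma_k\left(F(\theta^k)-F(\theta^*)\right).
\end{align*}
The second line follows from \eqref{eq:G}, since $\gamma_k\|\cdot\|_\Lambda^2\le\frac1\beta\|\cdot\|^2$. By induction, each $\E V_k$ is finite. Multiply by $\alpha_{k+1}$, take expectations and sum over $k<K$. The left-hand side of \eqref{eq:sum} is then at most $V_0-\alpha_K\E V_K\le V_0-\alpha_KR$, as claimed.\qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{proof:main}

\paragraph{The theorem.} By Theorem~\ref{thm:existence} and Propositions~\ref{prop:gradient} and~\ref{prop:noise}, inequality \eqref{eq:sum} holds for $F=\cL$ on $\Theta_L$, with $\beta=2L$ and $a=2\nu L^2$.

In the first item, $a\gamma_k^2/N=\nu/(2N)\le1/K$, so we may take $\varepsilon_k=1/K$ and $\alpha_k=\tau^k$. Divide \eqref{eq:sum} by $\frac1L\sum_{k<K}\tau^{k+1}=\frac KL(1-\tau^K)$ and use the convexity of $\cL$. In the second item, take $\varepsilon_k=a\gamma_k^2/N_k$, note that $\alpha_k\ge e^{-aS}$, and let $K\to\infty$.\qed

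\paragraph{The corollary.} We only have to check that $\nu\le2N/K$. Pr\'ekopa's theorem \cite{prekopa} states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Applied to $(t,z)\mapsto2p(z)\mathbf 1_{z_1>t}$, it shows that $T(t)=\mathbb P(|z_1|>t)$ is log-concave on $[0,\infty)$. As $T(0)=1$, this implies $T(s+t)\le T(s)T(t)$. Hence
\[
\frac\kappa{24}=\int_0^\infty\frac{u^3}6\,T(u)\,du=\int_0^\infty\!\!\int_0^\infty st\,T(s+t)\,ds\,dt\le\left(\int_0^\infty t\,T(t)\,dt\right)^2=\frac14,
\]
so $\kappa\le6$. For $i\ne j$, the variables $(z_i+z_j)/\sqrt2$ and $z_1$ have the same law, and comparing their fourth moments gives $\E[z_i^2z_j^2]=\kappa/3$. Therefore
\[
m=\kappa+(d-1)\kappa/3\le2(d-1+\kappa).
\]
In the first regime, $\nu=1+m\le2(d+\kappa)=2N/K$. In the second, $\nu=1+\frac m{2(d-1+\kappa)}\le2=2N/K$.\qed

\section{Optimality of the coefficient}\label{app:sharp}

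\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The function $f$ is convex and $1$-smooth, with $f(x)\ge\|x\|$ and $\|\nabla f\|\le1$. We follow the mean eigenvalue $t(\theta)=\frac1d\tr\Sigma$ along the iterates. Set $c=\E\|z\|$ and $h=\lambda_\Sigma c/(2d)$.

Rotational invariance gives $\E\|x_\theta\|\ge\E\langle x_\theta,z/\|z\|\rangle=c\,t(\theta)$. The arithmetic-geometric mean inequality gives $|\Sigma|\le t(\theta)^d$. Thus
\begin{equation}\label{eq:lower}
\cL(\theta)\ge\ell(t(\theta)),\qquad\text{where}\quad\ell(t)=ct-d\log t .
\end{equation}

The projection onto $\Theta_1$ raises the eigenvalues below $1$ to $1$, so it cannot decrease the trace. The matrix block of $g$ has trace at most $\langle\nabla f(x_\theta),z\rangle\le\|z\|$. Whatever the batch size, it follows that
\[
\E\,t(\theta^{k+1})\ge\E\,t(\theta^k)-h .
\]

For a large integer $j$, take $K=j^3$, $n=j^2$ and $\Sigma^0=hnI_d\succeq I_d$. Then $\E\,t(\theta^k)\ge h(n-k)$ for $k<n$, and $t(\theta^k)>0$ for all $k$. Since $\tau^n\to1$ as $j\to\infty$,
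\[
\E\,t(\bar\theta^K)\ge\frac{c_K}K\,\tau^n\,\frac{hn^2}2=\left(\frac e{e-1}+o(1)\right)\frac{hj}2 .
\]
The function $\ell$ is convex and $\ell(t)\sim ct$ at infinity, while $\theta^*$ does not depend on $j$. By \eqref{eq:lower} and Jensen's inequality,
\[
\E\,\cL(\bar\theta^K)-\cL(\theta^*)\ge\left(\frac e{e-1}-o(1)\right)\frac{chj}2 .
\]
On the other hand, $B_K\sim dh^2n^2/(\lambda_\Sigma K)=chj/2\to\infty$, which completes the proof.
\end{proof}

\end{document}
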